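\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\eps}{\varepsilon}

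\title{\large Optimal Cutting Plane Methods for $k$-submodular Function Maximization\\ under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An exact method for $k$-submodular maximization must find a good solution and prove that nothing much better exists. We show that, measured in function evaluations, the length of the proof determines the cost of both tasks. This holds for every $k$ and, under a mild normalization, for every feasible region. Suppose that each objective on $n$ elements has some $T$ values, selected with full knowledge of the objective, that bound its optimum within a ratio $\alpha$. We give a cutting plane method that certifies the ratio $(1-\eps)\alpha$ after an expected $O(n\log(k+1)/\eps)$ cuts, each costing $T+1$ evaluations. A second method, based on sampled cuts, matches every randomized approximation algorithm up to a factor $1-\eps$ in the ratio and a polynomial factor in the number of evaluations. It follows that finding a solution is no harder than estimating the optimal value, that every offline guarantee also holds online, and that every lower bound is witnessed by planting solutions in one fixed function. The methods are efficient in evaluations, but in general not in running time.
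\end{abstract}

\section{Introduction}
\label{sect:intro}
Submodular maximization is studied in two traditions. The first seeks approximation guarantees. For a monotone function under a cardinality constraint, the greedy algorithm attains the ratio $1-1/e$ \cite{NWF78}, and polynomially many evaluations cannot give a better constant \cite{NW78}. Lower bounds for other constraints are typically obtained by hiding a good solution in a function that looks symmetric \cite{FMV11,Von13}. The second tradition is polyhedral. Nemhauser and Wolsey \cite{NW81} describe the hypograph of a submodular function by linear inequalities and generate them as needed, so that a valid bound on the optimum is always at hand.

A $k$-submodular function \cite{HK12} evaluates assignments of $k$ types to the elements of a ground set. Without constraints, the ratio $k/(2k-1)$ is attainable for monotone functions \cite{ITY16}, and Chen \cite{Chen26} shows that it is optimal for $k\geq 2$. Aggarwal \cite{Agg26} approaches the same ratio without monotonicity when $k\geq 5$. Guarantees are also known under size constraints \cite{OY15}, a matroid constraint \cite{Sak17,WWY26}, and a fixed number of knapsack constraints \cite{CGJY26}. Each of these analyses is built for its constraint, and many are not known to be tight.

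Yu and K\"u\c{c}\"ukyavuz \cite{YK21} bring the polyhedral approach to $k$-submodular maximization. Their delayed constraint generation algorithm accepts arbitrary linear constraints, and in their experiments it avoids years of function evaluations that exhaustive search would need. They prove finite convergence, which leaves open how good such a general-purpose method can be. Given a feasible region and a target ratio, how many evaluations are necessary? Can a cutting plane method compete with an algorithm designed for that region? We answer both questions. Two applications from \cite{OY15,YK21} illustrate the setting.

\subsection{Sensor placement with side constraints}
Sensors of $k$ types are placed at $n$ locations, and a plan is scored by the entropy of its readings. Besides a budget for each type, a plan may have to satisfy spacing or connectivity rules. The resulting feasible region is known to the planner, but it may have no structure that an approximation algorithm can use. Each value of the objective requires a pass over the data, and the planner wants a bound on the remaining gap.

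\subsection{Influence maximization from simulations}
Seed users are assigned to $k$ topics, and the objective is the expected number of users reached. A simulation returns only an unbiased sample of this value, and the network may change between campaigns. One would like a guarantee proved for exact values of a fixed objective to survive under these conditions.

\subsection{Our contributions}
Fix a feasible region $\cK$ and a ratio $\alpha$. Let $\tau(\alpha)$ be the number of function values that a prover who knows the objective must reveal, in the worst case, to bound the optimum within the ratio $\alpha$. Let $\tau^*(\alpha)$ be a fractional version of this number. Every method that returns a valid bound needs $\tau(\alpha)$ evaluations, and every randomized $\alpha$-approximation needs $\tau^*(\alpha)-1$. We show that both lower bounds are nearly attained.
\begin{itemize}
\item A cutting plane method certifies the ratio $(1-\eps)\alpha$ with an expected $2nk+(\tau(\alpha)+1)(n+\ln|\cK|)/\eps$ evaluations (Theorem \ref{thm:exact}). Its bounds are valid on every run. Note that $\ln|\cK|\leq n\ln(k+1)$.
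\item A method with sampled cuts attains the ratio $(1-\eps)\alpha$ with a number of evaluations that is \emph{linear} in $\tau^*(\alpha)$, up to a polynomial factor (Theorem \ref{thm:sampled}).
\end{itemize}
The theorems apply to each feasible region separately, including regions whose best ratio is unknown. They also cover ratios that require exponentially many evaluations. They give reductions from search to estimation and from online to offline optimization, and they show that the planting technique for lower bounds is complete. We also prove that the classical method falls short of them for two separate reasons: its rule for selecting cuts, and its restriction to linear inequalities in the original variables.

Our cost measure is the number of evaluations. Selecting a cut may take exponential time, although it uses no evaluations. With unlimited time one could of course search for an optimal strategy. The content of the theorems is that its cost is the length of a proof, and that a cutting plane method attains this cost.

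The closest earlier result is \cite{DR26}, which determines the approximation threshold for non-monotone submodular maximization over down-closed convex sets and also treats matroids. It uses linear programming duality between comparison inequalities and symmetry-gap instances, and it concerns $k=1$ and the worst constraint in these classes. Earlier online results rely on a particular form of algorithm or analysis \cite{Soma19,NGW21,PA24}.

We borrow several ideas. Cutting off a fixed share of the remaining candidates is the principle of the center of gravity method \cite{Lev65}. In exact learning, short certificates yield efficient algorithms at the cost of the logarithm of the number of possible functions \cite{Heg95,HPRW96}. That quantity is too large here, and we use convexity to replace it by $\ln|\cK|$. Our fractional proofs are an analogue of randomized certificates \cite{Aar08}. Proposition \ref{prop:sampled} follows the minimax and information-ratio arguments developed for noisy feedback \cite{RVR16,BDKP15,LG21,FRSS22}. What makes it tight against algorithms with \emph{exact} values is Lemma \ref{lem:robust}. That lemma absorbs a perturbation into a strictly submodular term, a device also used in \cite{Von13}.

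\subsection{Outline}
Section \ref{sect:prelim} defines proofs and gives the lower bounds. Section \ref{sect:properties} establishes the properties of $k$-submodular functions that we need. Section \ref{sect:cuts} constructs the cuts, and Section \ref{sect:alg} presents the two algorithms. Section \ref{sect:consequences} derives the consequences and compares the results with delayed constraint generation. Section \ref{sect:conclusion} lists open questions.

\section{Preliminaries}
\label{sect:prelim}
Let $N=\{1,\dots,n\}$ and $k\geq 1$. A \emph{$k$-set} $\bX=(X_1,\dots,X_k)$ is a tuple of pairwise disjoint subsets of $N$, and $\Omega$ denotes the collection of all $k$-sets. We write $\supp\bX=\bigcup_q X_q$. The incidence vector of $\bX$ has entries $x_i^q$, equal to $1$ exactly when $i\in X_q$. For $i\notin\supp\bX$, let $\bX+(i,q)$ be the result of adding $i$ to $X_q$, and let
\[\rho_{q,i}(\bX)=f(\bX+(i,q))-f(\bX).\]
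A \emph{singleton} is a $k$-set whose support has one element. We use the following characterization of Ward and \v{Z}ivn\'y \cite{WZ16} as our definition.

\begin{definition}
A function $f:\Omega\to\mathbb{R}$ is \emph{$k$-submodular} if, for every $\bX\in\Omega$,
\begin{itemize}
\item[(C1)] $\rho_{q,i}(\bX)\geq\rho_{q,i}(\bX+(j,q'))$ for all distinct $i,j\notin\supp\bX$ and all $q,q'$, and
\item[(C2)] $\rho_{q,i}(\bX)+\rho_{q',i}(\bX)\geq 0$ for all $i\notin\supp\bX$ and all $q\neq q'$.
\end{itemize}
It is \emph{monotone} if every $\rho_{q,i}(\bX)$ is non-negative.
\end{definition}

Throughout, $\cC$ is either the class of all non-negative $k$-submodular functions with $f(\emptyset)=0$, or the subclass of monotone functions. Both are polyhedral cones. Let $\cF$ be the polytope $\{f\in\cC: f\leq 1\}$. We fix a feasible region $\cK\subseteq\Omega$ with $|\cK|\geq 2$ and write
\[\OPT(f)=\max_{\bO\in\cK}f(\bO).\]
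An algorithm knows $\cC$ and $\cK$, and it may evaluate $f$ at any $k$-set. We make one assumption on $\cK$, which fixes the scale of the objective.

\begin{assumption}
\label{ass:seed}
For each singleton $\bS$ there is a \emph{seed} $\bX\in\cK$ such that $f(\bS)\leq f(\bX)$ for all $f\in\cC$.
\end{assumption}

The assumption holds if all singletons are feasible. For the monotone class, it holds if each type is used at each element by some feasible $k$-set. Fix one seed per singleton, and let $v_0(f)$ be the largest value of a seed. By (C1), the value of a $k$-set is at most the sum of the values of its singletons. Hence
\begin{equation}
\label{eq:scale}
f(\bS)\leq n\,v_0(f)\leq n\OPT(f)\qquad\text{for all }\bS\in\Omega.
\end{equation}

For $f,g\in\cC$, let $D(f,g)=\{\bS\in\Omega: f(\bS)\neq g(\bS)\}$. For a vector $w\in\mathbb{R}^\Omega$ and $D\subseteq\Omega$, let $w(D)=\sum_{\bS\in D}w_\bS$.

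\begin{definition}
\label{def:proof}
Let $\alpha\in(0,1]$ and $f\in\cC$. A set $Q\subseteq\Omega$ is an \emph{$\alpha$-proof} for $f$ if $\alpha\OPT(g)\leq\OPT(f)$ for every $g\in\cC$ that agrees with $f$ on $Q$. A vector $w\in\mathbb{R}_+^\Omega$ is a \emph{fractional $\alpha$-proof} for $f$ if
\begin{equation}
\label{eq:fractional}
\alpha\OPT(g)\leq\OPT(f)+w(D(f,g))\OPT(g)\qquad\text{for all }g\in\cC.
\end{equation}
Their costs are $|Q|$ and $w(\Omega)$. We let $\tau(\alpha)$ and $\tau^*(\alpha)$ be the suprema over $f\in\cC$ of the least cost of an $\alpha$-proof and of a fractional $\alpha$-proof, respectively.
\end{definition}

The incidence vector of a proof is a fractional proof, so $\tau^*(\alpha)\leq\tau(\alpha)\leq|\cK|$. A proof may depend on $f$ in any way, and it need not contain a good solution.

We compare with three kinds of randomized algorithms.
\begin{itemize}
\item An algorithm \emph{certifies the ratio $\alpha$} if every run returns some $\bX\in\cK$ such that $\alpha\OPT(g)\leq f(\bX)$ for all $g\in\cC$ consistent with the evaluations made. Any cutting plane or branch-and-bound method that stops at the relative gap $1-\alpha$ is of this kind.
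\item An \emph{$\alpha$-approximation} returns some $\bX\in\cK$ with $\E f(\bX)\geq\alpha\OPT(f)$.
\item An \emph{$\alpha$-estimator} returns a number that lies in $[\alpha\OPT(f),\OPT(f)]$ with probability at least $2/3$.
\end{itemize}

\begin{lemma}
\label{lem:lower}
Cons an algorithm that makes at most $T$ evaluations in expectation on every $f\in\cC$.
\begin{itemize}
\item[(a)] If it certifies the ratio $\alpha$, then $\tau(\alpha)\leq T$.
\item[(b)] If it is an $\alpha$-approximation, then $\tau^*(\alpha)\leq T+1$.
\item[(c)] If it is an $\alpha$-estimator, then $\tau^*(\alpha)\leq 3T$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $f\in\cC$. In (a), some run on $f$ makes at most $T$ evaluations, and the $k$-sets it evaluates form an $\alpha$-proof.

For (b), let $w_\bS$ be the probability that the run on $f$ evaluates or returns $\bS$. Then $w(\Omega)\leq T+1$. Run the algorithm on $f$ and on $g$ with the same random bits. Except with probability at most $w(D(f,g))$, the runs coincide and return some $\bX$ with $g(\bX)=f(\bX)\leq\OPT(f)$. In all cases the value returned on $g$ is at most $\OPT(g)$. The guarantee on $g$ now gives \eqref{eq:fractional}.

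For (c), let $w_\bS$ be three times the probability that the run on $f$ evaluates $\bS$. Inequality \eqref{eq:fractional} is immediate unless $\alpha\OPT(g)>\OPT(f)$. In that case, the output is at most $\OPT(f)$ with probability at least $2/3$ on $f$, and with probability at most $1/3$ on $g$. The coupled runs therefore differ with probability at least $1/3$. Thus $w(D(f,g))\geq 1$, and \eqref{eq:fractional} holds.
\end{proof}

\section{Properties of $k$-submodular Functions}
\label{sect:properties}
We first describe the strongest bound implied by a set of evaluations. For $Q\subseteq\Omega$, define the \emph{envelope}
\begin{equation}
\label{eq:envelope}
U_Q(\bO,f)=\max\{g(\bO): g\in\cC,\ g\text{ agrees with }f\text{ on }Q\text{ and on all singletons}\}.
\end{equation}

\begin{lemma}
\label{lem:envelope}
The value $U_Q(\bO,f)$ is finite, is at least $f(\bO)$, and is concave in $f\in\cC$. If $Q$ is an $\alpha$-proof for $f$, then $\alpha U_Q(\bO,f)\leq\OPT(f)$ for all $\bO\in\cK$.
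\end{lemma}
\begin{proof}
The feasible set in \eqref{eq:envelope} is a polyhedron containing $f$. It is bounded, because its members are non-negative and their singleton values are fixed. Suppose that $g$ and $g'$ attain the maxima for $f$ and $f'$, and let $\theta\in[0,1]$. Then $\theta g+(1-\theta)g'$ is feasible for $\theta f+(1-\theta)f'$, which proves concavity. The last claim follows from Definition \ref{def:proof}.
\end{proof}

Next, we show that $\cC$ has room for arbitrary small perturbations. Define
\[h(\bX)=1-\left(1-\frac{|\supp\bX|}{n}\right)^2.\]

\begin{lemma}
\label{lem:slack}
Let $\delta>0$ and $\sigma=\delta/(2n^2)$. If $e:\Omega\to[-\sigma,\sigma]$ satisfies $e(\emptyset)=0$, then $\delta h+e\in\cC$.
\end{lemma}
\begin{proof}
At a $k$-set with support size $s<n$, every marginal value of $\delta h$ equals $2\sigma(2n-2s-1)$. This number is at least $2\sigma$, and it decreases by $4\sigma$ when $s$ increases by one. Adding $e$ changes each marginal value by at most $2\sigma$. Hence $\delta h+e$ is monotone and satisfies (C1). Monotonicity implies (C2). Since the function vanishes at $\emptyset$, it is also non-negative.
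\end{proof}

A fractional proof is sensitive to every difference between two functions, however small. The next lemma shows that only differences of inverse polynomial size matter.

\begin{lemma}
\label{lem:robust}
Let $T\geq\tau^*(\alpha)$ and $\delta\in(0,1/2]$. For every $f\in\cF$ there is a vector $w\in\mathbb{R}_+^\Omega$ with $w(\Omega)\leq T$ such that, for all $g\in\cF$ and $\bO\in\cK$,
\begin{equation}
\label{eq:robust}
\alpha g(\bO)\leq\OPT(f)+\delta+\frac{8n^4}{\delta^2}\sum_{\bS\in\Omega}w_\bS\,\bigl(g(\bS)-f(\bS)\bigr)^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma=\delta/(2n^2)$ and $f'=f+\delta h$. By Lemma \ref{lem:slack}, $f'\in\cC$. Let $w$ be a fractional $\alpha$-proof for $f'$ of cost at most $T$. Given $g\in\cF$, define
\[e(\bS)=\begin{cases}f(\bS)-g(\bS)&\text{if }|f(\bS)-g(\bS)|\leq\sigma,\\ 0&\text{otherwise,}\end{cases}\]
and let $g'=g+\delta h+e$. By Lemma \ref{lem:slack}, $g'\in\cC$ and $g\leq g'\leq 1+\delta+\sigma\leq 2$. Moreover, $g'$ differs from $f'$ only at $k$-sets $\bS$ with $|g(\bS)-f(\bS)|>\sigma$. Therefore
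\begin{subequations}
\begin{align}
\alpha g(\bO)&\leq\alpha\OPT(g')\\
&\leq\OPT(f')+2\,w(D(f',g'))\label{eq:robust_b}\\
&\leq\OPT(f)+\delta+\frac{2}{\sigma^2}\sum_{\bS}w_\bS\,\bigl(g(\bS)-f(\bS)\bigr)^2.\label{eq:robust_c}
\end{align}
\end{subequations}
Inequality \eqref{eq:robust_b} is \eqref{eq:fractional} together with $\OPT(g')\leq 2$. Inequality \eqref{eq:robust_c} uses $h\leq 1$ and the description of $D(f',g')$. Substituting the value of $\sigma$ gives \eqref{eq:robust}.
\end{proof}

\section{Central Cuts}
\label{sect:cuts}
A proof is chosen with knowledge of $f$, and it bounds every feasible solution. In this section we reverse these roles. We construct cuts that are chosen without knowledge of $f$ and that are strong \emph{on average} over a given distribution of feasible solutions.

\begin{definition}
\label{def:cut}
A \emph{cut} is a function $u:\cK\times\cC\to\mathbb{R}$, together with a set $Q_u\subseteq\Omega$, such that
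\begin{itemize}
\item[(i)] $u(\bO,f)\geq f(\bO)$ for all $\bO\in\cK$ and $f\in\cC$,
\item[(ii)] $u(\bO,f)$ depends on $f$ only through its values on $Q_u$ and on the singletons, and
\item[(iii)] $u(\bO,f)$ is concave in $f$.
\end{itemize}
A finite family $\cL$ of cuts \emph{attains} $\alpha$ if every $f\in\cC$ has some $u\in\cL$ with $\alpha\max_{\bO\in\cK}u(\bO,f)\leq\OPT(f)$.
\end{definition}

A cut stands for the constraint $\eta\leq u(\bO,f)$ on the objective variable $\eta$. For monotone $f$ and $\bS\in\Omega$, the $k$-submodular inequality of \cite{YK21} is
\begin{equation}
\label{eq:YK}
\eta\leq f(\bS)+\sum_{q=1}^k\ \sum_{i\notin\supp\bS}\rho_{q,i}(\bS)\,x_i^q+\sum_{q=1}^k\ \sum_{i\in\supp\bS\setminus S_q}\rho_{q,i}(\emptyset)\,x_i^q.
\end{equation}
Its right-hand side is linear in $f$, so it is a cut. The pointwise minimum of finitely many cuts is again a cut. By Lemma \ref{lem:envelope}, every envelope $U_Q$ is a cut, and the family
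\begin{equation}
\label{eq:family}
\cL_\alpha=\{U_Q: |Q|\leq\tau(\alpha)\}
\end{equation}
attains $\alpha$.

\begin{proposition}
\label{prop:central}
Suppose that $\cL$ attains $\alpha$. For every distribution $\mu$ on $\cK$ there is a distribution $\pi_\mu$ on $\cL\times\cK$ such that
\begin{equation}
\label{eq:central}
\alpha\,\E_{(u,\bX)\sim\pi_\mu}\,\E_{\bO\sim\mu}\,u(\bO,f)\leq\E_{(u,\bX)\sim\pi_\mu}\,f(\bX)\qquad\text{for all }f\in\cC.
\end{equation}
\end{proposition}
\begin{proof}
For $(u,\bX)\in\cL\times\cK$, let $\phi_{u,\bX}(f)=\alpha\,\E_{\bO\sim\mu}u(\bO,f)-f(\bX)$. These functions are concave on $\cC$, so the set
\[Z=\{z\in\mathbb{R}^{\cL\times\cK}: z\leq\phi(f)\text{ for some }f\in\cC\}\]
is convex. For each $f$, some coordinate of $\phi(f)$ is non-positive: take the cut provided by Definition \ref{def:cut} and a maximizer $\bX$ of $f$ over $\cK$. Hence $Z$ is disjoint from the open positive orthant. By the separation theorem, there is a nonzero vector $\pi_\mu\geq 0$ with $\pi_\mu^\top z\leq 0$ for all $z\in Z$. Scale its entries to sum to one and take $z=\phi(f)$.
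\end{proof}

For fractional proofs we obtain a valid inequality of a different form. It can be sampled with a single evaluation, and its samples telescope.

\begin{proposition}
\label{prop:sampled}
Let $T\geq\max\{1,\tau^*(\alpha)\}$, $\delta\in(0,1/2]$, and $\gamma=4n^4T/\delta^2$. Let $\mu$ be a distribution on $\cK$ with full support. Consider tuples $(\bS,\bX,\mu^0,\mu^1)$, where $\bS\in\Omega$, $\bX\in\cK$, and $\mu^0,\mu^1$ are distributions on $\cK$ with full support. There is a finitely supported distribution $\pi^*_\mu$ on such tuples for which
\begin{equation}
\label{eq:sampled}
\alpha f(\bO)\leq 2\delta+\E_{\pi^*_\mu}\left[f(\bX)+\gamma f(\bS)\ln\frac{\mu^1(\bO)}{\mu(\bO)}+\gamma\,(1-f(\bS))\ln\frac{\mu^0(\bO)}{\mu(\bO)}\right]
\end{equation}
holds for all $f\in\cF$ and $\bO\in\cK$.
\end{proposition}
\begin{proof}
Both sides of \eqref{eq:sampled} are affine in $f$, so it suffices to treat the vertices of $\cF$. Consider a zero-sum game in which we choose a tuple and an opponent chooses $\bO\in\cK$ and a vertex $f$. Our payoff is the expression in brackets plus $2\delta-\alpha f(\bO)$. We first show that every mixed strategy of the opponent has a response with positive expected payoff.

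Let $(\bO,f)$ be drawn from such a strategy. Define $\bar f=\E f$ and $g_\bO=\E[f\mid\bO]$. Both lie in $\cF$ by convexity. Choose $\bX\in\cK$ to maximize $\bar f$, and choose $\bS\in\Omega$ to maximize
\[V(\bS)=\E\bigl(g_\bO(\bS)-\bar f(\bS)\bigr)^2.\]
Apply Lemma \ref{lem:robust} to $\bar f$, put $g=g_\bO$, and average over $\bO$. The vector $w$ does not depend on $\bO$, so
\begin{equation}
\label{eq:variance}
\alpha\,\E f(\bO)=\alpha\,\E g_\bO(\bO)\leq\E f(\bX)+\delta+2\gamma V(\bS).
\end{equation}

Given $(\bO,f)$, let $Y\in\{0,1\}$ equal $1$ with probability $f(\bS)$. Let $p$ be the distribution of $\bO$, and let $p^y$ be its conditional distribution given $Y=y$. If $Y=y$ has probability zero, take $p^y=p$. Then
\begin{equation}
\label{eq:information}
\E\ln\frac{p^Y(\bO)}{\mu(\bO)}=\E\ln\frac{p^Y(\bO)}{p(\bO)}+\E\ln\frac{p(\bO)}{\mu(\bO)}\geq 2V(\bS).
\end{equation}
Indeed, the second term is a Kullback--Leibler divergence and is non-negative. The first term is the mutual information of $\bO$ and $Y$. It equals the expected divergence between Bernoulli distributions with means $g_\bO(\bS)$ and $\bar f(\bS)$, so it is at least $2V(\bS)$ by Pinsker's inequality.

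Choose $\theta\in(0,1)$ with $-\gamma\ln(1-\theta)<\delta$, and set $\mu^y=(1-\theta)p^y+\theta\mu$. These distributions have full support. By \eqref{eq:information},
\[\gamma\,\E\ln\frac{\mu^Y(\bO)}{\mu(\bO)}>2\gamma V(\bS)-\delta.\]
The left-hand side is the expectation of the two logarithmic terms in \eqref{eq:sampled}. Together with \eqref{eq:variance}, this shows that the tuple $(\bS,\bX,\mu^0,\mu^1)$ has positive expected payoff.

The opponent's mixed strategies form a compact simplex, and each tuple has positive payoff on a relatively open subset of it. Finitely many tuples therefore suffice as responses. The minimax theorem for the resulting finite game gives $\pi^*_\mu$.
\end{proof}

\begin{remark}
The distributions $\pi_\mu$ and $\pi_\mu^*$ do not depend on the objective, so computing them requires no evaluations. For envelopes, and for minima of inequalities \eqref{eq:YK}, the cone $\cC$ splits into finitely many polyhedral cones on which all the cuts are linear. Imposing \eqref{eq:central} on their extreme rays gives a finite linear system for $\pi_\mu$. We make no claim that this system is small.
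\end{remark}

\section{Cutting Plane Algorithms for $k$-submodular Maximization}
\label{sect:alg}
Algorithm \ref{alg:central} maintains an incumbent of value $\LB$ and a valid bound $b(\bO)$ on each feasible solution. The value of the master problem is $\max_{\bO}b(\bO)$. Delayed constraint generation would add a cut that is tight at one maximizer of $b$. We add a cut that is strong on average over all the solutions that still prevent termination.

\begin{algorithm}[htb]
\caption{Central Cut Generation}
\label{alg:central}
\textbf{Input} a family $\cL$ that attains $\alpha$, and $\eps\in(0,1)$\;
Evaluate $f$ at the singletons and the seeds, and let the best seed be the incumbent\;
$\LB\leftarrow v_0(f)$, and $b(\bO)\leftarrow n\,v_0(f)$ for all $\bO\in\cK$\;
\While{$\cS=\{\bO\in\cK:(1-\eps)\,\alpha\,b(\bO)>\LB\}$ is non-empty}{
Let $\mu$ be uniform on $\cS$, and draw $(u,\bX)$ from $\pi_\mu$\;
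Evaluate $f$ on $Q_u$ and at $\bX$\;
$b(\bO)\leftarrow\min\{b(\bO),u(\bO,f)\}$ for all $\bO\in\cK$\;
\If{$f(\bX)>\LB$}{Make $\bX$ the incumbent, and $\LB\leftarrow f(\bX)$\;}
}
\textbf{Output} the incumbent and the bound $\max_{\bO\in\cK}b(\bO)$.
\end{algorithm}

\begin{theorem}
\label{thm:exact}
Algorithm \ref{alg:central} certifies the ratio $(1-\eps)\alpha$. On every $f\in\cC$, its expected number of iterations is at most $(n+\ln|\cK|)/\eps$. With the family \eqref{eq:family}, its expected number of evaluations is at most
\[2nk+\frac{(\tau(\alpha)+1)(n+\ln|\cK|)}{\eps},\]
whereas every algorithm that certifies the ratio $\alpha$ needs $\tau(\alpha)$ evaluations in the worst case.
\end{theorem}
\begin{proof}
By \eqref{eq:scale} and Definition \ref{def:cut}, we have $g(\bO)\leq b(\bO)$ for every $g\in\cC$ consistent with the evaluations made. The stopping rule therefore certifies the ratio $(1-\eps)\alpha$. If $v_0(f)=0$, the algorithm stops at once, so assume $v_0(f)>0$.

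Let $H(s)=\sum_{j=1}^s 1/j$, with $H(0)=0$, and define the potential
\[\Phi=H(|\cS|)+\frac{\OPT(f)}{\LB}.\]
Condition on the state at the start of an iteration, and use primes for the state at its end. Let $\Delta=\E[\LB'-\LB]/\LB\geq 0$. Since $b$ never increases and $\LB$ never decreases, $\cS'\subseteq\cS$. Every $\bO\in\cS'$ satisfies $(1-\eps)\alpha u(\bO,f)>\LB$, and $u$ is non-negative. Hence
\begin{subequations}
\begin{align}
\E\frac{|\cS'|}{|\cS|}&\leq\frac{(1-\eps)\,\alpha\,\E\,\E_{\bO\sim\mu}u(\bO,f)}{\LB}\label{eq:drift_a}\\
&\leq\frac{(1-\eps)\,\E f(\bX)}{\LB}\label{eq:drift_b}\\
&\leq(1-\eps)(1+\Delta)\leq 1-\eps+\Delta.\label{eq:drift_c}
\end{align}
\end{subequations}
Inequality \eqref{eq:drift_a} is Markov's inequality, \eqref{eq:drift_b} is Proposition \ref{prop:central}, and \eqref{eq:drift_c} uses $f(\bX)\leq\LB'$.

For integers $0\leq s'\leq s$ with $s\geq 1$, we have $H(s)-H(s')\geq 1-s'/s$. The first term of $\Phi$ thus decreases by at least $\eps-\Delta$ in expectation. Since $\LB'\leq\OPT(f)$,
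\[\frac{\OPT(f)}{\LB}-\frac{\OPT(f)}{\LB'}\geq\frac{\LB'-\LB}{\LB},\]
so the second term decreases by at least $\Delta$ in expectation. Each iteration therefore decreases $\Phi$ by at least $\eps$ in expectation.

Initially $\Phi\leq 1+\ln|\cK|+n$ by \eqref{eq:scale}, and $\Phi\geq 1$ at all times. Summing over the iterations gives
\[\eps\sum_{t\geq 1}\mathbb{P}(\text{iteration }t\text{ is executed})\leq n+\ln|\cK|.\]
This proves the iteration bound. The initialization uses at most $2nk$ evaluations, and each iteration with the family \eqref{eq:family} uses at most $\tau(\alpha)+1$. The lower bound is Lemma \ref{lem:lower}(a).
\end{proof}

The theorem also applies to any fixed family of linear inequalities, such as \eqref{eq:YK}. The master problem is then an ordinary mixed-integer program over $\cK$.

\begin{corollary}
\label{cor:linear}
Fix a finite family of inequalities that are valid for the hypograph of every $f\in\cC$ and whose coefficients are linear in $f$. Suppose that for each $f$ some $m$ of them give a master problem of value at most $\OPT(f)/\alpha$. Then Algorithm \ref{alg:central} certifies the ratio $(1-\eps)\alpha$ by adding an expected number of at most $m(n+\ln|\cK|)/\eps$ inequalities from the same family.
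\end{corollary}
\begin{proof}
Let $\cL$ consist of the pointwise minima of $m$ right-hand sides, and apply Theorem \ref{thm:exact}.
\end{proof}

We next compete with algorithms that give no valid bound. Algorithm \ref{alg:sampled} observes one sample of inequality \eqref{eq:sampled} in each round. Up to a constant, $\gamma\ln\mu_t(\bO)$ is the sum of the logarithmic terms sampled so far, so $\mu_t$ is a smoothed solution of the master problem. We allow the objective to change between rounds.

\begin{algorithm}[htb]
\caption{Sampled Cut Generation}
\label{alg:sampled}
\textbf{Input} $\alpha$, $T\geq\max\{1,\tau^*(\alpha)\}$, $\delta\in(0,1/2]$, and a number of rounds $R$\;
Let $\mu_1$ be uniform on $\cK$\;
\For{$t=1,\dots,R$}{
Draw $(\bS,\bX,\mu^0,\mu^1)$ from $\pi^*_{\mu_t}$, and select $\bX_t=\bX$\;
Evaluate the current objective $f_t\in\cF$ at $\bS$\;
Set $\mu_{t+1}=\mu^1$ with probability $f_t(\bS)$, and $\mu_{t+1}=\mu^0$ otherwise\;
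}
\textbf{Output} $\bX_t$ for a uniformly random $t\in\{1,\dots,R\}$.
\end{algorithm}

\begin{lemma}
\label{lem:regret}
For every fixed sequence $f_1,\dots,f_R\in\cF$ and every $\bO\in\cK$, Algorithm \ref{alg:sampled} satisfies
\[\alpha\sum_{t=1}^R f_t(\bO)-\E\sum_{t=1}^R f_t(\bX_t)\leq 2\delta R+\frac{4n^4T\ln|\cK|}{\delta^2}.\]
\end{lemma}
\begin{proof}
Applying Proposition \ref{prop:sampled} conditionally on $\mu_t$ and taking expectations gives
\[\alpha f_t(\bO)\leq 2\delta+\E f_t(\bX_t)+\gamma\,\E\ln\frac{\mu_{t+1}(\bO)}{\mu_t(\bO)}.\]
When we sum over $t$, the logarithms telescope to $\ln(\mu_{R+1}(\bO)/\mu_1(\bO))\leq\ln|\cK|$.
\end{proof}

\begin{theorem}
\label{thm:sampled}
Let $\eps\in(0,1)$ and $T\geq\max\{1,\tau^*(\alpha)\}$. Algorithm \ref{alg:sampled} yields a $(1-\eps)\alpha$-approximation with at most
\begin{equation}
\label{eq:count}
nk+\left\lceil\frac{108\,n^7\,T\ln|\cK|}{(\alpha\eps)^3}\right\rceil
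\end{equation}
evaluations, whereas every $\alpha$-approximation needs $\tau^*(\alpha)-1$ evaluations in the worst case.
\end{theorem}
\begin{proof}
Evaluate the seeds. If $v_0(f)=0$, then $f=0$ and every feasible solution is optimal. Otherwise let $\tilde f=f/(n\,v_0(f))$. By \eqref{eq:scale}, $\tilde f\in\cF$ and $\OPT(\tilde f)\geq 1/n$. Run Algorithm \ref{alg:sampled} with $f_t=\tilde f$ for all $t$, with $\delta=\alpha\eps/(3n)$, and with $R=\lceil 4n^4T\ln|\cK|/\delta^3\rceil$. This gives the count \eqref{eq:count}. By Lemma \ref{lem:regret}, the output $\bX$ satisfies
\[\E\tilde f(\bX)\geq\alpha\OPT(\tilde f)-3\delta\geq(1-\eps)\,\alpha\OPT(\tilde f).\]
The lower bound is Lemma \ref{lem:lower}(b).
\end{proof}

The best seed already attains the ratio $1/n$. We may therefore assume $\alpha\geq 1/n$, and the factor multiplying $T$ in \eqref{eq:count} is polynomial in $n$, $\log(k+1)$ and $1/\eps$.

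\section{Consequences and Comparisons}
\label{sect:consequences}

\subsection{Estimation, online optimization, and lower bounds}
Theorem \ref{thm:sampled} needs only fractional proofs, and these can come from algorithms that never produce a solution.

\begin{corollary}
If there is an $\alpha$-estimator with $T_0\geq 1$ evaluations, then there is a $(1-\eps)\alpha$-approximation whose number of evaluations is at most \eqref{eq:count} with $T=3T_0$.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:lower}(c) with Theorem \ref{thm:sampled}.
\end{proof}

\begin{corollary}
\label{cor:online}
Suppose that there is an $\alpha$-approximation with $T_0$ evaluations. Then there is an online algorithm that selects $\bX_t\in\cK$ before seeing $f_t$, evaluates $f_t$ at one $k$-set, and satisfies
\[\E\sum_{t=1}^R f_t(\bX_t)\geq\alpha\max_{\bO\in\cK}\sum_{t=1}^R f_t(\bO)-6\bigl(n^4(T_0+1)\ln|\cK|\bigr)^{1/3}R^{2/3}\]
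for every fixed sequence $f_1,\dots,f_R\in\cF$. Each evaluation may be replaced by a fresh unbiased sample in $[0,1]$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:lower}(b), we may take $T=T_0+1$. Let $\delta=(n^4T\ln|\cK|/R)^{1/3}$. If $\delta>1/2$, the error term exceeds $R$ and the claim is trivial. Otherwise apply Lemma \ref{lem:regret}. The algorithm uses $f_t(\bS)$ only as the bias of a coin, and an unbiased sample gives the coin the same distribution.
\end{proof}

For example, the $0.48$-approximation of \cite{WWY26} for a matroid constraint and the $(1/2-\eps)$-approximation of \cite{CGJY26} for knapsack constraints both carry over to changing, simulated objectives. No property of those algorithms is used beyond their guarantees.

Many lower bounds exhibit one function and a random modification of it that has a larger optimum but is unlikely to differ at any given $k$-set \cite{NW78,FMV11,Von13}. Our last corollary shows that such a construction exists whenever the problem is hard.

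\begin{corollary}
\label{cor:planted}
For every $T\geq 1$, at least one of the following holds.
\begin{itemize}
\item[(a)] For every $\eps\in(0,1)$ there is a $(1-\eps)\alpha$-approximation whose number of evaluations is at most \eqref{eq:count}.
\item[(b)] There are a function $f\in\cC$ and a random function $g\in\cC$ such that $\alpha\OPT(g)>\OPT(f)$ always, and $\mathbb{P}(g(\bS)\neq f(\bS))<1/T$ for every $\bS\in\Omega$.
\end{itemize}
\end{corollary}
\begin{proof}
If $\tau^*(\alpha)\leq T$, then (a) holds by Theorem \ref{thm:sampled}. Otherwise some $f$ has no fractional $\alpha$-proof of cost at most $T$. Let $\mathcal{D}$ be the finite family of sets $D(f,g)$, where $g\in\cC$ and $\alpha\OPT(g)>\OPT(f)$. Its members are non-empty because $\alpha\leq 1$. Every $w\geq 0$ with $w(D)\geq 1$ for all $D\in\mathcal{D}$ satisfies \eqref{eq:fractional}, and hence has cost greater than $T$.

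By linear programming duality, there is a vector $y\in\mathbb{R}_+^{\mathcal{D}}$ with $\sum_D y_D>T$ and $\sum_{D\ni\bS}y_D\leq 1$ for all $\bS$. Draw $D$ with probability proportional to $y_D$, and let $g$ be a function that gave rise to $D$. This proves (b).
\end{proof}

In case (b), every $(\alpha+\eps)$-approximation needs more than $\eps T-1$ evaluations. Indeed, the vector $w$ from the proof of Lemma \ref{lem:lower}(b) must satisfy $w(D(f,g))>\eps$ for every outcome $g$, while $\E\,w(D(f,g))\leq w(\Omega)/T$.

\subsection{Comparison with delayed constraint generation}
Algorithm \ref{alg:central} differs from the method of \cite{NW81,YK21} in how it selects cuts and in which cuts it allows. We show that both changes matter. In this subsection, $\cC$ is the monotone class.

\begin{proposition}
Let $k=1$, $r\geq 3$ and $n=r^2$, and let $\cK$ consist of the sets with at most $r$ elements. Algorithm \ref{alg:central} certifies the ratio $(1-\eps)(1-1/e)$ with an expected $O(n/\eps)$ inequalities \eqref{eq:YK}. On some objective, delayed constraint generation started from the inequality at $\emptyset$ does not certify a ratio above $(r+1)/(1.8r)$ until it has added at least $(r^{0.1}/2)^r$ inequalities.
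\end{proposition}
\begin{proof}
Let $S_0\subset\dots\subset S_r$ be the greedy sets. For $j<r$, inequality \eqref{eq:YK} at $S_j$ bounds the master problem by $B_j=f(S_j)+r\,(f(S_{j+1})-f(S_j))$. With $B=\min_j B_j$, we have $B-f(S_{j+1})\leq(1-1/r)(B-f(S_j))$. Thus $f(S_r)\geq(1-1/e)B$, as in \cite{NWF78}. Corollary \ref{cor:linear} applies with $m=1$.

For the second claim, let $f(S)=1+\min\{|S|,2r\}$ for $S\neq\emptyset$. Then $\OPT(f)=r+1$. At a feasible set $O$, the initial inequality reads $\eta\leq 2|O|$. The inequality generated at a non-empty feasible set $S$ reads $\eta\leq 1+|S|+|O\setminus S|$.

Suppose that fewer than $(r^{0.1}/2)^r$ inequalities have been added, all at sets with $|S|\geq 0.9r$. A uniformly random $r$-element set $O$ meets a given feasible $S$ in at least $0.1r$ elements with probability at most $2^r r^{-0.1r}$. By the union bound, some such $O$ has $|O\setminus S|>0.9r$ for every added $S$. The master value is then at least $1.8r$. The initial inequality forces the next master solution to have at least $0.9r$ elements, and the claim follows by induction.
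\end{proof}

The second limitation applies to all linear inequalities for the hypograph $\{(x,\eta):\bX\in\Omega,\ \eta\leq f(\bX)\}$, even if they are chosen with full knowledge of $f$.

\begin{proposition}
Fix $k\geq 1$ and a prime $p\geq 3$. For infinitely many $n$ there is a feasible region with $\tau(1/2)=O(n)$ and an objective with the following property. A master problem needs $e^{\Omega(n)}$ linear inequalities valid for the hypograph in order to certify the ratio $4/p$.
\end{proposition}
\begin{proof}
Let $N$ consist of $m$ disjoint copies $N_1,\dots,N_m$ of the affine space $\mathbb{F}_p^{p-1}$, and let $\Lambda$ be the number of lines in this space. A $k$-set is feasible if its support meets each $N_j$ in a line.

We first bound $\tau(1/2)$ by the local greedy argument of \cite{FNW78}. Given $f$, let $\bS^0=\emptyset$, and obtain $\bS^j$ from $\bS^{j-1}$ by adding the best assignment of types to a line of $N_j$. This takes $m\Lambda k^p=O(n)$ evaluations. Let $g\in\cC$ agree with $f$ on all of them, and let $\bO\in\cK$. Let $\bO^j$ agree with $\bS^m$ on the first $j$ copies and with $\bO$ on the rest. By monotonicity and (C1), $g(\bO^{j-1})-g(\bO^j)$ is at most the gain from adding the part of $\bO$ in $N_j$ to $\bS^{j-1}$. By the greedy choice, this is at most $g(\bS^j)-g(\bS^{j-1})$. Summing over $j$ gives $g(\bO)\leq 2g(\bS^m)\leq 2\OPT(f)$.

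Now let $f(\bX)$ be the sum over $j$ of the largest number of affinely independent points in $\supp\bX\cap N_j$. This is a matroid rank function of the support, so $f\in\cC$. We have $\OPT(f)=2m$. In the rest of the proof we use only type $1$.

Consider a valid inequality $\eta\leq\ell(x)=a+\sum_j\ell_j(x)$, where $\ell_j$ is linear in the variables of $N_j$. A uniformly random line and a uniformly random affine basis both have $p$ points. By symmetry, they contain each point with the same probability, so $\ell_j$ has the same mean $c_j$ on both.

For a feasible $\bO$ with lines $L_1,\dots,L_m$, let $Z_j=p+\ell_j(L_j)-c_j$ and $J=\{j:Z_j>0\}$. Replace $L_j$ by a random affine basis for each $j\in J$. The resulting set has value at least $p|J|$. Taking expectations in the valid inequality gives
\[\ell(\bO)-\sum_{j\in J}(\ell_j(L_j)-c_j)\geq p|J|,\qquad\text{that is,}\qquad \ell(\bO)\geq\sum_{j=1}^m\max\{Z_j,0\}.\]

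Choose the lines independently and uniformly, so that $\E Z_j=p$. The variable $W_j=\min\{\max\{Z_j,0\},p\Lambda\}$ also has mean at least $p$. Indeed, either one of the $\Lambda$ lines gives $W_j=p\Lambda$, or $W_j\geq Z_j$ for all lines. Hoeffding's inequality yields
\[\mathbb{P}\bigl(\ell(\bO)\leq pm/2\bigr)\leq e^{-m/(2\Lambda^2)}.\]
With fewer than $e^{m/(2\Lambda^2)}$ inequalities, some feasible $\bO$ therefore makes every right-hand side exceed $pm/2$. The ratio of $\OPT(f)$ to the master value is then below $4/p$.
\end{proof}

On these regions, Algorithm \ref{alg:central} with envelope cuts certifies the ratio $(1-\eps)/2$ with polynomially many evaluations.

\section{Concluding Remarks}
\label{sect:conclusion}
For every feasible region satisfying Assumption \ref{ass:seed}, the number of evaluations needed for $k$-submodular maximization is governed by the length of proofs, and cutting plane methods nearly attain it. Ordinary proofs govern algorithms that return valid bounds, and fractional proofs govern all randomized algorithms.

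Three questions remain open. We do not know whether $\tau((1-\eps)\alpha)$ is always polynomially bounded in $\tau^*(\alpha)$ and $n$ for fixed $k$ and $\eps$. By Theorem \ref{thm:exact}, this would make every approximation guarantee certifiable. We also do not know whether the selection of central cuts can be made deterministic. Finally, it would be valuable to identify the feasible regions on which optimal central cuts can be found in polynomial time.

\end{document}
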